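\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\En}{\mathsf{En}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Light Tails Do Not Suffice for Efficient Robust Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

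\begin{document}
\maketitle

\begin{abstract}
Suppose that an $\e$-fraction of the samples from a distribution with unknown bounded covariance is corrupted. For general classes of distributions, the known efficient estimators of a $k$-sparse mean or regression vector achieve error $o(\sqrt\e)$ only if higher moments are bounded \emph{certifiably}, in the sum-of-squares sense. Statistically, it is enough that the moments are bounded in sparse directions. Liu and Novikov predicted that moment bounds without certificates do not suffice for efficient regression.

We prove, under the randomized Exponential Time Hypothesis, that the statistical assumption is not enough. For every fixed $\e$ and $L$, no polynomial-time algorithm estimates a $k$-sparse mean up to error $\sqrt\e/10$, even if the covariance is well conditioned and every $Lk$-sparse projection is sub-exponential with an absolute constant. This matches the known polynomial-time error $O(\sqrt\e)$, while the statistically achievable error is $O(\e\log(1/\e))$. The lower bound allows any polynomial number of samples, and even time $f(k)\,d^{o(\log\log k)}$. For sparse regression with such tails and condition number $O(1/\e)$, we rule out relative error $1/2$ even when the inliers are noiseless. For noise that is only uncorrelated with the design, we rule out error $\sqrt{\kappa\e}/16$ at every condition number $3\le\kappa\le1/\e$.

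We also show that the analogy between the two problems has a limit. On well-conditioned distributions with polynomial support size, mean estimation remains hard, but regression with independent Gaussian noise can be solved in polynomial time with error $O(\sigma\e)$ and no certificates.

The reduction uses no PCPs. It rests on a rigidity theorem for sets of colorings that have large additive energy and are closed under permuting the colors.
\end{abstract}

\section{Introduction}

In robust sparse estimation we observe samples in $\R^d$, an $\e$-fraction of which has been replaced by an adversary, and we want to recover a parameter with only $k\ll d$ nonzero entries. The two basic examples are the mean $\mu$ of a distribution $\cD$, and the vector $\beta^*$ in the linear model $y=\ip{x,\beta^*}+\eta$ with $x\sim\cD$. In both, the covariance $\Sigma$ of $\cD$ is unknown. If computation is free, the error is governed by the tails of the projections $\ip{x,u}$ for $2k$-sparse $u$. Bounded $p$-th moments give error $O(\e^{1-1/p})$ for the mean, and sub-exponential tails give $O(\e\log(1/\e))$.

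Error $O(\sqrt\e)$ is achievable in polynomial time under weak assumptions. For the mean, \cite{DKLP22} need only bounded covariance and bounded fourth moments of the individual coordinates. For regression, Liu and Novikov \cite{LN24} obtained this error for well-conditioned designs with bounded third moments and bounded fourth moments of the coordinates, even when $\eta$ is chosen by an oblivious adversary.

A second line of work goes below $\sqrt\e$ by assuming that a bound on a higher moment has a low-degree sum-of-squares proof. This was done for the mean in \cite{KSS18,HL18}, for regression in \cite{KKM18,BP21}, for the sparse mean in \cite{DKKPP22}, and for sparse regression in \cite{LN24}. Such proofs exist for all sub-Gaussian distributions \cite{DHPT24} and all log-concave distributions \cite{Sto26}. They play no role in the statistical guarantees, so it is natural to ask whether efficient algorithms really need them.

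The known lower bounds for these problems do not answer this question. Statistical Query bounds \cite{DKS17,DKS19,DKKPP22,LN24,ABCS26} and reductions from variants of planted clique \cite{BB20} give evidence that $\sqrt\e$ is a barrier when samples are scarce, for example when there are fewer than $k^4$ or $d^2$ of them. On their hard instances, the barrier disappears once polynomially more samples are available. The closest earlier work is by Hopkins and Li \cite{HL19}, on dense mean estimation. They showed that several natural \emph{approaches} to improving the error would refute the Small Set Expansion Hypothesis. Their reduction to the estimation problem itself starts from a nonstandard variant of that hypothesis.

Relying on \cite{HL19}, Liu and Novikov \cite[Section 3]{LN24} predicted that moment assumptions without certifiability are not enough for regression either. To our knowledge, no earlier work derives the $\sqrt\e$ barrier for light-tailed distributions, at all polynomial sample sizes, from a standard worst-case hypothesis.

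\subsection{Results}

We prove three lower bounds, all from one construction, and one algorithmic result. We begin with the model.

\begin{definition}[$\e$-corrupted samples]\label{def:model}
The algorithm chooses a number $n$. Then $n$ iid samples are drawn, an adversary replaces at most $\e n$ of them arbitrarily, and the algorithm receives the result. The number $n$ is limited only by the running time. Real inputs are read bit by bit, to any precision.
\end{definition}

\begin{definition}[Light tails in sparse directions]\label{def:light}
A distribution $\cD$ on $\R^d$ with mean $\mu$ and covariance $\Sigma$ is \emph{$K$-light} if for every $K$-sparse $u\in\R^d$ and every $p\ge2$,
\[
\bigl(\E_{x\sim\cD}|\ip{x-\mu,u}|^p\bigr)^{1/p}\le 5p\,\sqrt{u^\top\Sigma u}\,.
\]
\end{definition}

A $K$-light distribution has bounded entrywise moments of every order. Its moments are also bounded on the whole \emph{elastic ball} $\{\norm u\le1,\ \norm u_1\le\sqrt K\}$ of \cite{LN24}. Indeed, sorting the entries of $u$ by magnitude and cutting them into blocks $u_1,u_2,\dots$ of size $K$ gives
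\begin{equation}\label{eq:blocks}
\textstyle\sum_j\norm{u_j}\le\norm u+\norm u_1/\sqrt K\,.
\end{equation}

By \emph{ETH} we mean the randomized Exponential Time Hypothesis \cite{IP01}: for some $s>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{s\nu})$. We call an algorithm \emph{efficient} if it runs in time $f(k)\cdot d^{\,o(\log\log k)}$ for some function $f$. In particular, every algorithm that is polynomial in $d$ and $k$ is efficient. We write $\kappa(\Sigma)$ for the condition number.

\subsubsection{The $\sqrt\e$ barrier for the mean}

\begin{theorem}\label{thm:mean}
Assume ETH, and fix any $\e\in(0,1/2)$ and $L\ge1$. No efficient algorithm has the following guarantee. Given $k$ and $\e$-corrupted samples from an $Lk$-light distribution $\cD$ on $\R^d$ with $k$-sparse mean $\mu$ and $\frac12\Id\preceq\Sigma\preceq4\,\Id$, it outputs $\hat\mu$ such that with probability at least $2/3$,
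\[
\norm{\hat\mu-\mu}\le\sqrt\e/10\,.
\]
This remains true if $\cD$ is promised to be supported on at most $d^5$ points.
\end{theorem}

The algorithm of \cite{DKLP22} applies to this class, so under ETH the best error of efficient algorithms is $\Theta(\sqrt\e)$. Bounds on all moments in all sparse directions thus give efficient algorithms no improvement over bounds on the covariance and the coordinates.

The algorithm of \cite[Theorem 1.4]{DKKPP22} achieves error $O(\e^{3/4})$ if the coordinates have light tails and the fourth moment is certifiably bounded in $k$-sparse directions. Theorem \ref{thm:mean} shows that the word ``certifiably'' cannot be deleted. Note that $L$ may depend on $\e$ in any way, while the constant in Definition \ref{def:light} is absolute.

\subsubsection{Sparse regression}

\begin{theorem}\label{thm:noiseless}
Assume ETH, and fix any $\e\in(0,1/2)$ and $L\ge1$. No efficient algorithm has the following guarantee. Let $\cD$ be an $Lk$-light distribution with mean zero and $\kappa(\Sigma)\le40/\e$, and let $\beta^*$ be $k$-sparse. Given $k$ and $\e$-corrupted samples of $(x,\ip{x,\beta^*})$ with $x\sim\cD$, it outputs $\hat\beta$ such that with probability at least $2/3$,
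\[
\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}\le\tfrac12\norm{\Sigma^{1/2}\beta^*}\,.
\]
\end{theorem}

If $L\ge2$ and $\e$ is below an absolute constant, exhaustive search recovers $\beta^*$ \emph{exactly} in this setting. The reason is that, by the Paley--Zygmund inequality, any other $k$-sparse vector fails to fit a constant fraction of the inliers.

Zero noise is allowed in the two-adversary model of \cite{LN24} for every noise scale $\sigma>0$. Hence Theorem \ref{thm:noiseless} excludes every error bound of the form $\sigma\cdot F(\e,\kappa,k)$. For comparison, the bound that \cite[Theorem B.3]{LN24} states for designs with certifiably bounded fourth moments is $O(\sigma\sqrt\kappa\,\e^{3/4})$, which is $O(\sigma\e^{1/4})$ at this condition number.

The next theorem covers smaller condition numbers, down to constants. It concerns the model of \cite{KKM18,BP21}, where $\beta^*$ is the best linear predictor, so that the noise is uncorrelated with $x$ but may depend on it.

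\begin{theorem}\label{thm:uncorrelated}
Assume ETH, and fix any $\e>0$, $L\ge1$ and $\kappa$ with $3\le\kappa\le1/\e$. No efficient algorithm has the following guarantee. Let $y=\ip{x,\beta^*}+\eta$, where $\beta^*$ is $k$-sparse, the law of $x$ is $Lk$-light with mean zero and $\kappa(\Sigma)\le\kappa$, $\E\,\eta x=0$, and $\E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Given $k$ and $\e$-corrupted samples of $(x,y)$, it outputs $\hat\beta$ such that with probability at least $2/3$,
\[
\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}\le\sqrt{\kappa\e}/16\,.
\]
\end{theorem}

The same rate $\sqrt{\kappa\e}$ appears in \cite{ABCS26} as a Statistical Query barrier for Gaussian designs with subquadratically many samples. Here more samples do not help.

\subsubsection{Independent noise makes regression easier}

One might expect Theorem \ref{thm:uncorrelated} to hold for independent noise by a similar reduction. The following theorem shows that this fails for designs with small support.

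\begin{theorem}\label{thm:algorithm}
Let $\kappa,M\ge1$ be constants, and let $\e$ be sufficiently small in terms of them. Let $\cD$ have mean zero, support size at most $N$, and $\kappa^{-1}\Id\preceq\Sigma\preceq\Id$. Suppose that $\E|\ip{x,u}|^3\le M^3\norm u^3$ for all $k$-sparse $u$. Let $y=\ip{x,\beta^*}+\eta$, where $\beta^*$ is $k$-sparse, $\sigma>0$, and $\eta\sim N(0,\sigma^2)$ is independent of $x\sim\cD$. There is a polynomial-time algorithm that, given $k,\kappa,M$ and $n\gtrsim N/\e^2$ samples that are $\e$-corrupted, outputs $\hat\beta$ such that with probability at least $0.9$,
\[
\norm{\hat\beta-\beta^*}\le O(\sigma\e)\,.
\]
\end{theorem}

Liu and Novikov noted that robust sparse regression and robust mean estimation have so far appeared to have similar complexity. Theorems \ref{thm:mean} and \ref{thm:algorithm} separate them under ETH. On well-conditioned light distributions with polynomial support size, efficient algorithms achieve error $O(\sigma\e)$ for regression, and only $\Theta(\sqrt\e)$ for the mean.

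\begin{remark}[What is not proved]\label{rem:scope}
Our results fall short of the strongest reading of the prediction in \cite{LN24} in two ways. First, our hard distributions have bounded covariance in all directions, but we bound their higher moments only in sparse directions. These are the directions that matter statistically, and the ones on which \cite{DKKPP22} and \cite[Lemma D.2]{LN24} use certificates. However, the main theorems of \cite{LN24} assume moment bounds in all directions. Second, for independent noise our lower bound needs condition number of order $1/\e$.
\end{remark}

\section{Techniques}

\paragraph{The spike has to be unique.}
An $\e$-fraction of outliers that shifts the mean by $\sqrt\e$ along a unit vector $v$, without increasing the variance by much, forms a spike at distance about $1/\sqrt\e$ in direction $v$. Finding $v$ is therefore a version of finding a concentrated vector in a subspace, a connection that underlies \cite{BBHKSZ12,HM13,HL19}.

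For hardness of \emph{certifying} moment bounds, it is enough that unsatisfiable instances have no spike. Hardness of \emph{estimation} needs more. An estimator has no obligations outside its promise, so in a satisfiable instance we must show that deleting one spike leaves \emph{every} sparse direction light. In particular, partial and approximate solutions must not create spikes of their own.

\paragraph{Spikes from subgroups.}
Let $S$ be a subset of an $\F_2$-vector space $G$. Consider the random vector with coordinates $(-1)^{\ip{\xi,Z}}$ for $Z\in S\setminus\{0\}$, where $\xi\in G$ is uniform. It is isotropic. If $S$ contains a subgroup $H$ of size $P$, then the normalized sum of the coordinates in $H$ is about $\sqrt P$ with probability $1/P$, and about $-1/\sqrt P$ otherwise.

Now take the normalized sum of about $\e P$ independent copies. The spike has probability about $\e$, and outside it the projection is a constant of order $\sqrt\e$. In any other direction with $O(P)$ nonzero entries, the fourth moment of one copy is controlled by the additive energy of the support. If this energy is much smaller than $P^3$, the sum has light tails. So we want a set $S$ in which $H$ is hard to find and is essentially the only set of its size with nearly maximal energy.

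\paragraph{Encoding a formula.}
We split the $\nu$ variables of a formula into groups of $w$, as is usual in lower bounds for large alphabets \cite{Tra08}. An assignment becomes a map $\alpha$ from the groups to an alphabet of size $c=2^w$. A function $h$ from the alphabet to $\F_2^t$ turns $\alpha$ into a coloring $(h\circ\alpha,h)$, and these colorings form a subgroup $H$. For $t\ll w$, a coloring has only about $t\nu/w\ll\nu$ bits, so we can afford to list all of them.

A single coloring does not reveal whether a clause is satisfied. But for each type of clause, we can guess how often each triple of letters occurs under $\alpha$. There are only polynomially many guesses, and the right one gives cubic identities over the integers that all colorings in $H$ satisfy. These identities define $S$.

\paragraph{Symmetry and rigidity.}
The set $S$ is cut out by few equations, so it may contain many large affine subspaces that have nothing to do with assignments. Our main idea is to suppress them by symmetry. The subgroup $H$ is preserved by \emph{every} permutation of the $2^t$ colors, including the nonlinear ones. We therefore keep only one coordinate for each orbit of colorings.

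We then prove that a union of orbits with size $O(P)$ and energy $\Omega(P^3)$ must overlap heavily with the set of colorings that are constant on the classes of some partition with exactly $c$ classes. The Balog--Szemer\'edi--Gowers and Freiman--Ruzsa theorems give a coset. Linear permutations of the colors force it to be close to a power $V^t$ of a subspace. This step uses a finite-dimensional form of the theorem of Schlichting \cite{Sch80} and Bergman--Lenstra \cite{BL89} on nearly invariant subgroups, which we prove directly. Nonlinear permutations force $V$ to be closed under multiplication, so it comes from a partition.

On such a subspace, the counting identities either hold identically or fail with constant probability. Hence the partition is a satisfying assignment. The number $t$ in this argument does not depend on $w$, and this is why the reduction runs in time $2^{s\nu}$ for arbitrarily small $s$.

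\paragraph{From the mean to regression.}
Lower bounds for the mean were transferred to regression in \cite{DKS19}. In our case the transfer is simple, because the inliers lie exactly on an affine hyperplane with a sparse normal. We multiply each sample by a random sign and use that sign as the response.

\paragraph{The algorithm.}
If the design has small support, we see many responses at each design point. Independence of the noise lets us replace them by their median. What remains is a nearly noiseless problem, which we solve by penalized least absolute deviations after a second-moment filter.

\section{Future Work}

Remark \ref{rem:scope} leaves two questions. The first is whether Theorem \ref{thm:mean} holds, under a standard hypothesis, when fourth moments are bounded in all directions. Our argument uses the bound on the support size in an essential way.

The second is whether well-conditioned regression with independent noise needs certifiability at all. By Theorem \ref{thm:algorithm}, designs that are hard with Gaussian noise for all polynomial sample sizes must have superpolynomial support. It is possible that a general polynomial-time algorithm with error $o(\sigma\sqrt\e)$ exists. It would also be interesting to narrow the gap between the exponent $\log\log k$ in our lower bounds and the exponent $O(k)$ of exhaustive search.

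\begin{thebibliography}{DKKPP22}
\small
\bibitem[ABCS26]{ABCS26} D. Adil, J. B{\l}asiok, H. Chen, and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\bibitem[BB20]{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
\bibitem[BBH+12]{BBHKSZ12} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.
\bibitem[BL89]{BL89} G. Bergman and H. Lenstra. Subgroups close to normal subgroups. J. Algebra 127, 1989.
\bibitem[BP21]{BP21} A. Bakshi and A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC 2021.
\bibitem[CIKP08]{CIKP08} C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. J. Comput. Syst. Sci. 74, 2008.
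\bibitem[DHPT24]{DHPT24} I. Diakonikolas, S. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
\bibitem[DKK+22]{DKKPP22} I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, and T. Pittas. Robust sparse mean estimation via sum of squares. COLT 2022. arXiv:2206.03441.
\bibitem[DKLP22]{DKLP22} I. Diakonikolas, D. Kane, J. Lee, and A. Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. NeurIPS 2022.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem[DKS19]{DKS19} I. Diakonikolas, W. Kong, and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
\bibitem[HL18]{HL18} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
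\bibitem[HL19]{HL19} S. Hopkins and J. Li. How hard is robust mean estimation? COLT 2019.
\bibitem[HM13]{HM13} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
\bibitem[IP01]{IP01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62, 2001.
\bibitem[KKM18]{KKM18} A. Klivans, P. Kothari, and R. Meka. Efficient algorithms for outlier-robust regression. COLT 2018.
\bibitem[KSS18]{KSS18} P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
\bibitem[LN24]{LN24} C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
\bibitem[Ruz99]{Ruz99} I. Ruzsa. An analog of Freiman's theorem in groups. Ast\'erisque 258, 1999.
\bibitem[Sch80]{Sch80} G. Schlichting. Operationen mit periodischen Stabilisatoren. Arch. Math. 34, 1980.
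\bibitem[Sto26]{Sto26} A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
\bibitem[Tra08]{Tra08} P. Traxler. The time complexity of constraint satisfaction. IWPEC 2008.
\bibitem[TV06]{TV06} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\end{thebibliography}

\appendix

\section{Symmetric Sets with Large Energy}\label{sec:rigidity}

Let $\Omega$ be a finite set and let $t\ge3$. A \emph{coloring} is a map $Z:\Omega\to\F_2^t$. The colorings form an $\F_2$-vector space $G$. We also view $Z$ as a tuple of \emph{columns} $z_1,\dots,z_t\in\F_2^\Omega$. For a subspace $V\subseteq\F_2^\Omega$, we write $V^t$ for the subspace of colorings whose columns all lie in $V$.

Every permutation $\pi$ of the set $\F_2^t$ acts on $G$ by $Z\mapsto\pi\circ Z$. A subset of $G$ is \emph{symmetric} if all these permutations preserve it. The subgroup $\Gamma=\mathrm{GL}_t(\F_2)$ acts on $G$ linearly, by column operations.

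A \emph{partition subspace with $c$ classes} is the space of all vectors in $\F_2^\Omega$ that are constant on each class of a fixed partition of $\Omega$ into $c$ nonempty classes. The \emph{additive energy} $\En(A)$ is the number of quadruples in $A^4$ with $Z_1+Z_2=Z_3+Z_4$. Clearly $\En(A)\le|A|^3$.

We use two standard facts. The first combines the Balog--Szemer\'edi--Gowers theorem (see \cite[Section 2.5]{TV06}) with Ruzsa's theorem \cite{Ruz99}.

\begin{fact}\label{fact:bsg}
For every $\theta>0$ there is $\gamma\in(0,1)$ with the following property. If $A$ is a nonempty subset of a finite $\F_2$-vector space and $\En(A)\ge\theta|A|^3$, then some coset of some subspace $J$ contains at least $\gamma\max\{|A|,|J|\}$ elements of $A$.
\end{fact}

\begin{fact}\label{fact:poly}
A nonzero multilinear polynomial of degree at most $r$, over $\R$ or over $\F_2$, is nonzero on at least a $2^{-r}$ fraction of the $\{0,1\}$-inputs.
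\end{fact}

\begin{lemma}\label{lem:overlap}
Let $0<\gamma\le1$ and $r=\lceil2/\gamma\rceil$. Among any $r$ subsets of $A$ of size at least $\gamma|A|$, some two share at least $|A|/r^2$ elements.
\end{lemma}
\begin{proof}
Otherwise, by inclusion--exclusion, their union would have more than $r\gamma|A|-|A|\ge|A|$ elements.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigidity}
For every $B\ge1$ there are $\gamma_0>0$ and $t_0$ such that the following holds for all $t\ge t_0$, all $\Omega$ and all integers $c\ge1$. Let $P=2^{ct}$, and let $A\subseteq G$ be symmetric with
\[
|A|\le BP\qquad\text{and}\qquad\En(A)\ge P^3/B\,.
\]
Then there is a partition subspace $V$ with exactly $c$ classes such that $|A\cap V^t|\ge\gamma_0P$.
\end{theorem}

\begin{proof}
The constants $\gamma,r,D,\gamma_1,r_1$ below depend only on $B$, and we take $t$ large in terms of them.

The assumptions give $|A|\ge P/B$ and $\En(A)\ge|A|^3/B^4$. By Fact \ref{fact:bsg} there are a subspace $J$ and a set $A_0\subseteq A$ inside one coset of $J$ such that $|A_0|\ge\gamma\max\{|A|,|J|\}$. In particular $\gamma|A|\le|J|\le|A|/\gamma$, so
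\begin{equation}\label{eq:dimJ}
|\dim J-ct|\le\log_2(B/\gamma)\,.
\end{equation}
We use the usual metric on subspaces,
\[
\dist(J_1,J_2)=\dim(J_1+J_2)-\dim(J_1\cap J_2)=2\dim(J_1+J_2)-\dim J_1-\dim J_2\,.
\]

\emph{Step 1: the $\Gamma$-orbit of $J$ has bounded diameter.}
Let $r=\lceil2/\gamma\rceil$ and $D=2\log_2(r^2/\gamma)$. Consider the graph on the orbit $\Gamma J$ in which two subspaces are adjacent if their distance is at most $D$.

Take any $r$ vertices $g_1J,\dots,g_rJ$. The sets $g_iA_0$ lie in $A$, so by Lemma \ref{lem:overlap} two of them share at least $|A|/r^2\ge\gamma|J|/r^2$ elements. These elements lie in one coset of $g_iJ\cap g_jJ$, so $g_iJ$ and $g_jJ$ are adjacent. Thus the graph has no independent set of size $r$. It therefore has fewer than $r$ components, and each has diameter at most $2r$.

The group $\Gamma$ permutes the components transitively. It is simple, and $|\Gamma|>r!$ for large $t$, so this action is trivial. Hence the graph is connected, and any two subspaces in $\Gamma J$ are at distance at most $2rD$.

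\emph{Step 2: $J$ is close to a subspace $V^t$ with $\dim V=c$.}
For a subspace $U\subseteq G$ put $F(U)=\sum_{J'\in\Gamma J}\dist(U,J')$. Since $(U_1\cap U_2)+J'\subseteq(U_1+J')\cap(U_2+J')$, the second formula for $\dist$ gives
\[
F(U_1+U_2)+F(U_1\cap U_2)\le F(U_1)+F(U_2)\,.
\]
So the sum of two minimizers of $F$ is a minimizer. The sum $J^*$ of all minimizers is then a $\Gamma$-invariant minimizer. By invariance it has the same distance to all members of $\Gamma J$. Since $F(J^*)\le F(J)$, we get $\dist(J^*,J)\le2rD$.

The subspace $J^*$ is preserved by the column operations $\Id+E_{ij}$ for $i\ne j$, where $E_{ij}$ is a matrix unit. Hence it is preserved by each such $E_{ij}$, and by $E_{ii}=E_{ij}E_{ji}$. It follows that $J^*=V^t$, where $V$ is the space of first columns of its elements. By \eqref{eq:dimJ}, $t\,|\dim V-c|\le2rD+\log_2(B/\gamma)$. For large $t$ this forces $\dim V=c$, so $|V^t|=P$.

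\emph{Step 3: $A$ is dense in $V^t$ itself.}
A coset of $J$ is covered by at most $2^{2rD}$ cosets of $V^t$. So some coset of $V^t$ contains at least $\gamma_1|A|$ elements of $A$, where $\gamma_1=\gamma2^{-2rD}$. The same is true for all images of this coset under $\Gamma$.

Cosets of $V^t$ are elements of $(\F_2^\Omega/V)^t$, that is, matrices with $t$ columns. A nonzero matrix has at least $2^t-1$ images, because $\Gamma$ can map a nonzero row to any nonzero row. If $2^t-1>1/\gamma_1$, the coset must therefore be $V^t$. Thus $A_1=A\cap V^t$ satisfies $|A_1|\ge\gamma_1|A|\ge\gamma_0P$ with $\gamma_0=\gamma_1/B$.

\emph{Step 4: $V$ is a partition subspace.}
Let $r_1=\lceil2/\gamma_1\rceil$ and $\ell=\lfloor t/(3r_1)\rfloor$. Choose $r_1\ell$ disjoint triples of column indices and split them into $r_1$ batches of $\ell$ triples. Let $\pi_i$ apply the map
\[
(z,z',z'')\mapsto(z,\ z',\ z''+\mathbf 1+zz')
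\]
to each triple in batch $i$, where $zz'$ is the entrywise product. Each $\pi_i$ is an involution induced by a permutation of the colors, so $\pi_iA_1\subseteq A$.

By Lemma \ref{lem:overlap} there are $i\ne j$ such that at least $|A|/r_1^2$ colorings $Z\in V^t$ have $\pi_j\pi_iZ\in V^t$. Let $p$ be the probability that $\mathbf 1+zz'\in V$ for independent uniform $z,z'\in V$. The columns of a uniform $Z\in V^t$ are independent, so $p^{2\ell}\ge1/(Br_1^2)$. For large $t$ this gives $p>3/4$.

The map $(z,z')\mapsto\mathbf 1+zz'\bmod V$ has degree at most $2$ on $V\times V$, so it vanishes identically by Fact \ref{fact:poly}. Hence $V$ contains $\mathbf 1$ and is closed under products. It is thus a Boolean algebra of subsets of $\Omega$. Its atoms form a partition with $\dim V=c$ classes, and $V$ is the corresponding partition subspace.
\end{proof}

\section{Encoding a Formula}\label{sec:encoding}

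Let $\Phi$ be a 3-CNF formula on $\nu$ variables and let $w\ge1$. We add fewer than $w$ variables, fixed by unit clauses, so that the variables split into groups of size $w$. By repeating literals, we make every clause have exactly three.

Let $I$ be the set of groups, let $\Lambda=\{0,1\}^w$ be the set of \emph{letters}, and let $c=2^w$. An assignment is a map $\alpha:I\to\Lambda$. A clause is a constraint $(\alpha(i_1),\alpha(i_2),\alpha(i_3))\in R$, where $R\subseteq\Lambda^3$ is one of at most $(2w)^3$ relations. Let $T_R\subseteq I^3$ be the set of triples constrained by $R$.

A \emph{guess} consists of numbers $N(a)\in\{0,\dots,|I|\}$ for $a\in\Lambda$, and numbers $N_R(a_1,a_2,a_3)\in\{0,\dots,|I|^3\}$ that vanish for $(a_1,a_2,a_3)\notin R$. For fixed $w$ there are $\nu^{O(1)}$ guesses. A guess is \emph{correct for $\alpha$} if $N(a)=|\alpha^{-1}(a)|$ and $N_R(a_1,a_2,a_3)$ is the number of triples in $T_R$ that $\alpha$ maps to $(a_1,a_2,a_3)$. An assignment has a correct guess if and only if it satisfies $\Phi$.

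Fix a guess and let $\Omega$ be the disjoint union of $I$ and $\Lambda$. A triple $z_1,z_2,z_3\in\{0,1\}^\Omega$ \emph{passes} if the following identities hold over the integers:
\begin{align}
\sum_{i\in I}z_1(i)&=\sum_{a\in\Lambda}N(a)\,z_1(a)\,,\label{eq:unary}\\
\sum_{(i_1,i_2,i_3)\in T_R}z_1(i_1)z_2(i_2)z_3(i_3)&=\sum_{a_1,a_2,a_3\in\Lambda}N_R(a_1,a_2,a_3)\,z_1(a_1)z_2(a_2)z_3(a_3)\quad\text{for all }R\,.\label{eq:ternary}
\end{align}
Let $S\subseteq G$ be the set of colorings $Z$ such that, for every permutation $\pi$ of the colors, the first three columns of $\pi\circ Z$ pass. The set $S$ is symmetric. Reordering the columns is a permutation of the colors, so any three columns of an element of $S$ with distinct indices pass.

For an assignment $\alpha$, define
\[
V_\alpha=\{z\in\F_2^\Omega:\ z(i)=z(\alpha(i))\text{ for all }i\in I\}\,,\qquad H_\alpha=V_\alpha^t\,.
\]
Then $V_\alpha$ is a partition subspace with $c$ classes, and $H_\alpha$ is a symmetric subspace of size $P=2^{ct}$.

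\begin{lemma}[Completeness]\label{lem:complete}
If the guess is correct for $\alpha$, then $H_\alpha\subseteq S$, and every other coset of $H_\alpha$ contains at most $P/2$ elements of $S$.
\end{lemma}
\begin{proof}
Substituting $z_j(i)=z_j(\alpha(i))$ shows that all triples from $V_\alpha$ pass. Since $H_\alpha$ is symmetric, it lies in $S$.

For a uniform element of another coset, some column is uniform on $z_0+V_\alpha$ with $z_0\notin V_\alpha$. We may choose $z_0$ to vanish on $\Lambda$. Let $b\in\{0,1\}^\Lambda$ be the restriction of this column to $\Lambda$. Its entry at $i\in I$ is $b(\alpha(i))$ or $1-b(\alpha(i))$, according to $z_0(i)$. So the difference of the two sides of \eqref{eq:unary} is a real affine function of $b$. At $b=0$ it equals the number of ones in $z_0$, which is positive. By Fact \ref{fact:poly}, \eqref{eq:unary} fails for at least half of the coset.
\end{proof}

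\begin{lemma}[Soundness]\label{lem:sound}
For every $B\ge1$ there is $t_1$ such that the following holds for all $t\ge t_1$, all $w$, all formulas $\Phi$ and all guesses. If $A\subseteq S$ is symmetric, $|A|\le BP$ and $\En(A)\ge P^3/B$, then $A$ intersects $H_\alpha$ for some satisfying assignment $\alpha$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:rigidity} gives a partition subspace $V$ with $c$ classes and $|A\cap V^t|\ge\gamma_0P$. Let $p$ be the probability that three independent uniform elements of $V$ pass. Looking at disjoint triples of columns, we get $p^{\lfloor t/3\rfloor}\ge\gamma_0$. Hence $p>7/8$ if $t$ is large in terms of $B$.

Describe each element of $V$ by its values on the classes. Then \eqref{eq:unary} and \eqref{eq:ternary} are multilinear equations of degree at most $3$ in independent uniform bits. By Fact \ref{fact:poly} they hold as polynomial identities.

Comparing coefficients in \eqref{eq:unary}, every class $C$ satisfies $|C\cap I|=\sum_{a\in C\cap\Lambda}N(a)$. A class with no letter would therefore be empty. There are $c$ classes and $c$ letters, so each class contains exactly one letter. That is, $V=V_\alpha$ for some $\alpha$. Comparing coefficients in \eqref{eq:ternary} shows that the guess is correct for $\alpha$, so $\alpha$ satisfies $\Phi$.
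\end{proof}

\section{The Hard Distribution}\label{sec:distribution}

\subsection{Construction}

Fix $\e\in(0,1/2)$ and $L\ge1$, and let
\[
L'=L+1\,,\qquad h=\sqrt{40L'/\e}\,,\qquad\theta=\e e^{-h}/40\,.
\]
Choose $B\ge2L'$, and then $t\ge t_1(B)$ as in Lemma \ref{lem:sound}, so large that $Q=2^t$ satisfies
\begin{equation}\label{eq:params}
(Q-1)^{-1/4}+2B^{-1/12}\le\theta^{1/4}\,.
\end{equation}
Note that $t$ depends only on $\e$ and $L$.

Next let $w$ be so large that $c=2^w$ and $P=Q^c$ satisfy $\e P\ge10$ and $Q!\,(Q-1)^c\le P$. Let $k$ be the number of partitions of a $c$-element set into at most $Q$ classes. At most $P/Q!$ of them have exactly $Q$ classes, and at most $(Q-1)^c$ have fewer. Therefore
\begin{equation}\label{eq:k}
k\cdot Q!\le2P\,.
\end{equation}
Finally, put
\[
m=\lfloor\e P/10\rfloor\,,\qquad\delta=\sqrt{m/(P-1)}\,,\qquad\text{so that}\qquad m\ge\e P/20\,,\quad\e/20\le\delta^2\le\e/5\,.
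\]

Given a formula and a guess, split $S$ into orbits under the permutations of the colors, and delete the zero coloring from its orbit. We call the resulting sets \emph{cells}. They index the coordinates of $\R^d$, so $d\le|G|$. For $\xi\in G$ define $\phi(\xi)\in\R^d$ by
\[
\phi_O(\xi)=|O|^{-1/2}\sum_{Z\in O}(-1)^{\ip{\xi,Z}}\,.
\]
The basic random vector of the reduction is
\[
Y=\frac1{\sqrt m}\sum_{j=1}^m\phi(\xi_j)\,,\qquad\xi_1,\dots,\xi_m\text{ independent and uniform in }G\,.
\]
It can be sampled without knowing a satisfying assignment.

For $u\in\R^d$ define $f_u:G\to\R$ by $f_u(Z)=u_O/\sqrt{|O|}$ if $Z$ lies in the cell $O$, and $f_u(Z)=0$ if $Z$ lies in no cell. The map $u\mapsto f_u$ is an isometry into $\ell_2(G)$. The function $f_u$ is $\Gamma$-invariant, and $f_u(0)=0$. With the notation $\hat f(\xi)=\sum_Zf(Z)(-1)^{\ip{\xi,Z}}$, we have $\ip{\phi(\xi),u}=\hat f_u(\xi)$. For uniform $\xi$ and any real $f$,
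\begin{equation}\label{eq:fourier}
\E\hat f=f(0)\,,\qquad\E\hat f^{\,2}=\norm f_2^2\,,\qquad\E\hat f^{\,4}=\sum_{Z_1+Z_2=Z_3+Z_4}f(Z_1)f(Z_2)f(Z_3)f(Z_4)\,.
\end{equation}

\subsection{Moments}

In the rest of this section, assume that $\Phi$ has exactly one satisfying assignment $\alpha$ and that the guess is correct for it. Write $H=H_\alpha$. By Lemma \ref{lem:complete}, $H\setminus\{0\}$ is a union of cells. A coloring in $H$ is determined by its restriction to $\Lambda$, and its orbit is determined by the partition of $\Lambda$ into color classes. So there are exactly $k$ such cells.

Let $v\in\R^d$ be the $k$-sparse unit vector with $f_v=(P-1)^{-1/2}\,\mathbf 1_{H\setminus\{0\}}$. Note that $u\perp v$ if and only if $\sum_{Z\in H}f_u(Z)=0$.

\begin{lemma}\label{lem:fourth}
If $u\perp v$ is an $L'k$-sparse unit vector, then $\max_\xi|\hat f_u(\xi)|\le\sqrt{2L'P}$ and $\E\hat f_u^{\,4}\le\theta P$.
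\end{lemma}
\begin{proof}
Each cell has at most $Q!$ elements. By \eqref{eq:k}, the support of $f_u$ has size at most $2L'P$. The first claim follows by Cauchy--Schwarz.

Write $f_u=f_1+f_2+f_3$. Here $f_1$ is the restriction of $f_u$ to $H$, $f_2$ consists of the entries outside $H$ that exceed $B^{1/6}P^{-1/2}$ in absolute value, and $f_3$ is the rest.

The function $\hat f_1$ descends to the dual group of $H$, which is the space of $c\times t$ matrices over $\F_2$. There it is constant on $\Gamma$-orbits, its squares sum to at most $P$, and it vanishes at zero because $u\perp v$. Every nonzero orbit has at least $Q-1$ elements. Hence $\hat f_1^{\,2}\le P/(Q-1)$ everywhere, and so $\E\hat f_1^{\,4}\le P/(Q-1)$.

Next, $|\hat f_2|\le\norm{f_2}_1\le B^{-1/6}\sqrt P$, so $\E\hat f_2^{\,4}\le B^{-1/3}P$.

Finally, let $A$ be the part of the support of $f_u$ outside $H$. The orbit of zero lies in $H$, so $A$ is a symmetric subset of $S$, and $|A|\le BP$. Since $\alpha$ is the only satisfying assignment, Lemma \ref{lem:sound} gives $\En(A)<P^3/B$. By \eqref{eq:fourier},
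\[
\E\hat f_3^{\,4}\le B^{2/3}P^{-2}\,\En(A)\le B^{-1/3}P\,.
\]
The triangle inequality in $L_4$ and \eqref{eq:params} finish the proof.
\end{proof}

Let $H^\perp=\{\xi:\ip{\xi,Z}=0\text{ for all }Z\in H\}$. It has density $1/P$ in $G$. We call a draw of $Y$ \emph{good} if none of $\xi_1,\dots,\xi_m$ lies in $H^\perp$.

\begin{theorem}\label{thm:planted}
A draw of $Y$ is good with probability at least $1-\e/10$. Conditioned on this event, $Y=-\delta v+W$, where:
\begin{enumerate}
\item $W\perp v$ almost surely, and $\E W=0$;
\item $\frac12\norm u^2\le\E\ip{W,u}^2\le2\norm u^2$ for all $u\perp v$;
\item $(\E|\ip{W,u}|^p)^{1/p}\le3p\norm u$ for all $L'k$-sparse $u\perp v$ and all $p\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The probability that a draw is not good is at most $m/P\le\e/10$. Conditioned on being good, the $\xi_j$ are independent and uniform on $G\setminus H^\perp$. Write $\E'$ for the expectation over this set. On it, $\hat f_v=-(P-1)^{-1/2}$, so $\ip{Y,v}=-\delta$. Thus $W=Y+\delta v$ is orthogonal to $v$.

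Let $u\perp v$ be a unit vector and let $f=f_u$. The mean of $\hat f$ over $G$ is $f(0)=0$, and its mean over $H^\perp$ is $\sum_{Z\in H}f(Z)=0$. Hence $\E'\hat f=0$, which proves the first claim.

For the second claim, we sum over the cosets $C$ of $H$:
\[
\E_{\xi\in H^\perp}\hat f(\xi)^2=\sum_C\Bigl(\sum_{Z\in C}f(Z)\Bigr)^2\le\frac P2\,.
\]
Here the coset $H$ contributes zero, and for the other cosets we used Cauchy--Schwarz and Lemma \ref{lem:complete}. Therefore
\[
\E\ip{W,u}^2=\E'\hat f^{\,2}=\frac{P-\E_{\xi\in H^\perp}\hat f(\xi)^2}{P-1}\in[1/2,\,2]\,.
\]

Now suppose that $u$ is also $L'k$-sparse. Then $\ip{W,u}$ is a sum of $m$ independent copies of the centered variable $\zeta=\hat f(\xi)/\sqrt m$. Conditioning increases the expectation of a nonnegative function by at most a factor of $2$, so Lemma \ref{lem:fourth} gives
\[
|\zeta|\le\sqrt{2L'P/m}\le h\,,\qquad m\,\E'\zeta^2\le2\,,\qquad m\,\E'\zeta^4\le2\theta P/m\le e^{-h}\,.
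\]
Every real $s$ satisfies $e^s\le1+s+s^2+s^4e^{|s|}$. Hence $\E'e^{\pm\zeta}\le1+3/m$, and $\E e^{|\ip{W,u}|}\le2e^3$. Since $|s|^p\le(p/e)^pe^{|s|}$, the $p$-th moment is at most $2e^3(p/e)^p\le(3p)^p$ for $p\ge2$.
\end{proof}

\subsection{Decoding}

\begin{lemma}\label{lem:decode}
Given $\tilde v$ with $\norm{\tilde v-v}\le1/2$, one can find $\alpha$ in time $|G|\cdot\nu^{O(1)}$, where the implied constants depend on $t$ and $w$.
\end{lemma}
\begin{proof}
Let $T=\{Z:f_{\tilde v}(Z)\ge\frac14(P-1)^{-1/2}\}$. Since $\norm{\tilde v}\le3/2$, we have $|T|\le36P$. Each element of $H\setminus\{0\}$ outside $T$ contributes at least $\frac9{16(P-1)}$ to $\norm{\tilde v-v}^2$. So $T$ contains at least $\frac59(P-1)$ nonzero elements of $H$. This is more than any proper subspace of $H$ contains, so $T\cap H$ spans $H$.

Consequently, for each group $i$, the letter $\alpha(i)$ is the only $a\in\Lambda$ with $Z(i)=Z(a)$ for all $Z\in T\cap H$. We apply this rule to each of the at most $2^{36P}$ subsets of $T$, and test the resulting assignments on $\Phi$.
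\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{fact}[\cite{CIKP08}]\label{fact:unique}
Under ETH there is $s>0$ such that no randomized algorithm decides satisfiability in time $O(2^{s\nu})$ for 3-CNF formulas on $\nu$ variables that have at most one satisfying assignment.
\end{fact}

\subsection{The common reduction}

Suppose that one of Theorems \ref{thm:mean}, \ref{thm:noiseless} and \ref{thm:uncorrelated} fails for an algorithm with running time $f(k)\,d^{\,\omega(k)}$, where $0\le\omega(k)=o(\log\log k)$. Given a formula with at most one satisfying assignment, we go through all guesses. For each guess we do the following:
\begin{enumerate}
\item run the algorithm on independent samples from a \emph{source} built from $Y$;
\item multiply its output by a known scalar to obtain a vector $\tilde v$;
\item apply Lemma \ref{lem:decode}.
\end{enumerate}
We stop any step that exceeds its time bound, and we accept only if we find a satisfying assignment.

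Suppose that the formula is satisfiable and the guess is correct. In each case below we check two things. First, the source is within total variation distance $\e/8$ of a distribution that satisfies the promise of the theorem. Second, the error bound of the theorem implies $\norm{\tilde v-v}\le1/2$.

Given this, couple the $n$ samples from the source with $n$ clean samples. By Markov's inequality, with probability at least $7/8$ they differ in at most $\e n$ places. Consider the adversary that makes these replacements when there are at most $\e n$ of them, and otherwise does nothing. The algorithm succeeds against it with probability at least $2/3$. So we find $\alpha$ with probability at least $2/3-1/8$, and repetition amplifies this.

For fixed $w$ we have $|G|=O(2^{t\nu/w})$. Listing the cells, or drawing one copy of $Y$, takes time $|G|\cdot\nu^{O(1)}$. The total time, including the subsampling used below, is at most
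\[
\nu^{O(1)}\cdot|G|^{O(\omega(k)+1)}=\nu^{O(1)}\cdot2^{O(t(\omega(k)+1)/w)\cdot\nu}\,.
\]
The implied constant in the last exponent is absolute, while the polynomial factor depends on $w$. As $w\to\infty$, the number $t$ stays fixed, $k\to\infty$, and $\log_2\log_2k\le w+\log_2t$. Hence $t(\omega(k)+1)/w\to0$, and a large enough constant $w$ contradicts Fact \ref{fact:unique}.

Below, $g$ is uniform in $\{\pm1\}^d$ and $\rho$ is a uniform sign. They are independent of each other and of $Y$. For $u\in\R^d$ let $u^\perp=u-\ip{u,v}v$. If $u$ is $Lk$-sparse, then $u^\perp$ is $L'k$-sparse. We use Khintchine's inequality in the form $(\E|\ip{g,u}|^p)^{1/p}\le\sqrt p\,\norm u$.

\subsection{Mean estimation}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
The source is the law of $Y+g$. Let $\cD$ be this law conditioned on $Y$ being good. By Theorem \ref{thm:planted}, the source is within distance $\e/10$ of $\cD$, the mean of $\cD$ is $\mu=-\delta v$, and $\Id\preceq\Sigma\preceq3\,\Id$. For $Lk$-sparse $u$,
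\[
\bigl(\E|\ip{W,u^\perp}+\ip{g,u}|^p\bigr)^{1/p}\le(3p+\sqrt p)\norm u\le4p\sqrt{u^\top\Sigma u}\,.
\]
So $\cD$ satisfies the promise. Since $\sqrt\e/10\le\delta/2$, the vector $\tilde v=-\hat\mu/\delta$ is within $1/2$ of $v$.

It remains to reduce the support. Pad $Y$ with zeros before adding $g$, so that $d=|G|$. This preserves all properties above. Draw $d^5$ points from the source once, and use the uniform distribution on them as the new source.

Each $Lk$-tuple of coordinates of $\cD$ is determined by a bounded number of characters of $\xi_1,\dots,\xi_m$ and a bounded number of signs, and so is the event that $Y$ is good. Thus such a tuple is bounded, takes boundedly many values, and takes each with probability bounded below, all independently of $d$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$ as $d\to\infty$:
\begin{itemize}
\item at least a $1-\e/9$ fraction of the points are good;
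\item the empirical mean $\bar x$ and the empirical covariance $\bar\Sigma$ of the good points are within $d^{-2}$ of $\mu$ and $\Sigma$ in every entry;
\item on the good points, every value of every $Lk$-tuple of coordinates has frequency $1\pm o(1)$ times its probability.
\end{itemize}
Give each good point $x$ the weight $1-\ip{\bar\Sigma^{-1}(\bar x-\mu),\,x-\bar x}=1\pm O(1/d)$. These weights average to one, and they define a distribution $\cD'$ with mean exactly $\mu$. Its covariance lies between $\frac12\Id$ and $4\,\Id$. Its marginals on $Lk$ coordinates are within a factor $1\pm o(1)$ of those of $\cD$, so it is $Lk$-light. Finally, the new source is within distance $\e/9+o(1)\le\e/8$ of $\cD'$.
\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Theorems \ref{thm:noiseless} and \ref{thm:uncorrelated}]
For a parameter $\tau\in[0,1]$, the source is the law of
\[
x=\rho Y+\tau g\,,\qquad y=\rho\,.
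\]
The clean distribution is this law conditioned on $Y$ being good. Under it, $\E x=0$ and
\[
\Sigma=\delta^2vv^\top+\E WW^\top+\tau^2\Id\,.
\]
Since $\delta^2\le1/10$, the vector $v$ is an eigenvector for the smallest eigenvalue $\delta^2+\tau^2$, and
\[
\kappa(\Sigma)\le\frac{2+\tau^2}{\delta^2+\tau^2}\,.
\]
For $Lk$-sparse $u$, Theorem \ref{thm:planted} gives
\begin{align*}
(\E|\ip{x,u}|^p)^{1/p}&\le\delta|\ip{u,v}|+3p\norm{u^\perp}+\tau\sqrt p\,\norm u\,,\\
u^\top\Sigma u&\ge\delta^2\ip{u,v}^2+\tfrac12\norm{u^\perp}^2+\tau^2\norm u^2\,.
\end{align*}
By Cauchy--Schwarz, the first quantity is at most $\sqrt{1+18p^2+p}\le5p$ times $\sqrt{u^\top\Sigma u}$. So the design is $Lk$-light.

Let
\[
\beta^*=\Sigma^{-1}\,\E\,yx=-\frac{\delta}{\delta^2+\tau^2}\,v\,,\qquad
\eta=y-\ip{x,\beta^*}=\frac{\tau^2\rho+\delta\tau\ip{g,v}}{\delta^2+\tau^2}\,.
\]
Then $\beta^*$ is $k$-sparse and $\E\,\eta x=0$. The noise is a weighted sum of independent signs with variance $\tau^2/(\delta^2+\tau^2)\le1$, so $\E e^{\lambda\eta}\le e^{\lambda^2/2}$.

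Since $\beta^*$ is an eigenvector for the smallest eigenvalue of $\Sigma$,
\[
\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}\le\tfrac12\norm{\Sigma^{1/2}\beta^*}\qquad\text{implies}\qquad\norm{\hat\beta-\beta^*}\le\tfrac12\norm{\beta^*}\,.
\]
In that case $\tilde v=-(\delta^2+\tau^2)\hat\beta/\delta$ is within $1/2$ of $v$.

For Theorem \ref{thm:noiseless}, take $\tau=0$. Then $\eta=0$ and $\kappa(\Sigma)\le2/\delta^2\le40/\e$.

For Theorem \ref{thm:uncorrelated}, take $\tau^2=3/\kappa$. Then $\kappa(\Sigma)\le3/\tau^2=\kappa$. Using $\e/20\le\delta^2\le1/(5\kappa)$, we get
\[
\norm{\Sigma^{1/2}\beta^*}^2=\frac{\delta^2}{\delta^2+\tau^2}\ge\frac{\kappa\e}{64}\,.
\]
So the error $\sqrt{\kappa\e}/16$ is at most $\frac12\norm{\Sigma^{1/2}\beta^*}$.
\end{proof}

\section{Designs with Small Support}\label{sec:algorithm}

Let $\lambda=1/(192M^3\kappa^2)$, and assume that $\sqrt\e\le\lambda/20$. As usual, we ignore the arbitrarily small numerical error in solving convex programs.

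\begin{algorithm}\label{alg:medians}\leavevmode
\begin{enumerate}
\item For each observed covariate $x$, let $\hat p_x$ be its frequency and let $m_x$ be a median of its responses.
\item Find weights $0\le q_x\le\hat p_x$ that maximize $\sum_xq_x$ subject to $\sum_xq_x\,xx^\top\preceq\Id$.
\item Output a minimizer $\hat\beta$ of $\ \sum_xq_x\,|m_x-\ip{x,\beta}|+\frac\lambda{\sqrt k}\norm\beta_1$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Let $p_x$ be the probability of $x$ under $\cD$. Let $\Delta_x$ be the Kolmogorov distance between $N(0,\sigma^2)$ and the empirical law of the residuals $y_i-\ip{x,\beta^*}$ observed at $x$.

Before corruption, both $\norm{\hat p-p}_1$ and $\sum_x\hat p_x\Delta_x$ have expectation $O(\sqrt{N/n})$. For the second quantity, this follows from the Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on the covariates. Replacing one sample changes each quantity by at most $2/n$. So with probability at least $0.9$,
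\begin{equation}\label{eq:event}
\norm{\hat p-p}_1\le3\e\qquad\text{and}\qquad\sum_x\hat p_x\Delta_x\le3\e\,.
\end{equation}
The weights $\min\{\hat p_x,p_x\}$ are feasible in step 2, and their sum is at least $1-3\e/2$. Hence $\norm{q-p}_1\le5\e$.

Call $x$ \emph{reliable} if $\Delta_x\le1/4$. The standard Gaussian density is at least $1/4$ between its quartiles, so reliable points satisfy $|m_x-\ip{x,\beta^*}|\le4\sigma\Delta_x$. By \eqref{eq:event}, the other points have total weight at most $12\e$.

Let $u=\hat\beta-\beta^*$. We compare the objective at $\hat\beta$ and at $\beta^*$, using $\norm{\hat\beta}_1-\norm{\beta^*}_1\ge\norm u_1-2\sqrt k\norm u$. This gives
\[
\sum_xq_x|\ip{x,u}|+\frac\lambda{\sqrt k}\norm u_1\le24\sigma\e+2\sum_{x\text{ unreliable}}q_x|\ip{x,u}|+2\lambda\norm u\,.
\]
By Cauchy--Schwarz and the constraint in step 2, the sum on the right is at most $\sqrt{12\e}\,\norm u$. Similarly, since $\Sigma\preceq\Id$, the sum on the left is at least $\E_\cD|\ip{x,u}|-\sqrt{5\e}\,\norm u$. Therefore
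\begin{equation}\label{eq:basic}
\E_\cD|\ip{x,u}|+\frac\lambda{\sqrt k}\norm u_1\le24\sigma\e+(10\sqrt\e+2\lambda)\norm u\,.
\end{equation}

The left side is at least $3\lambda\norm u$. This is clear if $\norm u_1\ge3\sqrt k\norm u$. Otherwise \eqref{eq:blocks} gives $\E|\ip{x,u}|^3\le(4M\norm u)^3$, and by Cauchy--Schwarz,
\[
\E|\ip{x,u}|\ge\frac{(\E\ip{x,u}^2)^2}{\E|\ip{x,u}|^3}\ge\frac{\norm u}{64M^3\kappa^2}=3\lambda\norm u\,.
\]
Since $10\sqrt\e\le\lambda/2$, inequality \eqref{eq:basic} yields $\norm u\le48\sigma\e/\lambda$.
\end{proof}

\end{document}
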